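# Stabilization with Redundant Controllers: A Sharp Topological Limit under Intermittent Faults, with Applications to Quadrotors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid feedback overcomes topological obstructions to global stabilization by making discrete decisions. We determine when this remains possible if the decisions are made by redundant channels. The channels are deterministic, read the state with arbitrarily small noise and may communicate. Their outputs are merged by a unit without discrete memory. In each sampling period at most $m$ channels are faulty, and the faulty set may change from period to period. For forward complete nonlinear plants with bounded inputs, we prove that semiglobal practical stabilization is possible if and only if every $m$-parameter family of initial states can be steered continuously in open loop, with the same decay bound. Necessity holds for any number of channels, even if faulty messages are only late or lost. Sufficiency holds with $3m+1$ channels, even if they are corrupted. For a fully actuated system on a closed manifold, the condition is that the manifold be $m$-connected. Thus the $n$-sphere tolerates exactly $n-1$ faults and $\mathrm{SO}(3)$ tolerates none. Quadrotor position tracking from all initial attitudes tolerates one late channel but not two, for references with bounded jerk and acceleration uniformly below gravity.

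## 1 Introduction

### 1.1 Motivation and Problem Statement

In this paper, we ask how many faulty controllers a global stabilization task can tolerate. The basic example is the system

$$\dot x=\Pi(x)u,\qquad x\in M,\quad |u|\le1, \tag{1}$$

where $M$ is a closed connected submanifold of a Euclidean space and $\Pi(x)$ is the orthogonal projection onto $T_xM$. No continuous feedback makes a point $r\in M$ globally asymptotically stable (Bhat and Bernstein, 2000). Hybrid feedback does so robustly on spheres (Mayhew and Teel, 2013a), on $\mathrm{SO}(3)$ (Mayhew and Teel, 2013b) and on every closed connected manifold (Montgomery and Sanfelice, 2024). Casau et al. (2019) obtained exponential convergence on $\mathbb S^n$, with geodesic motion after switching, and applied their controller to a quadrotor. More generally, asymptotic controllability suffices for stabilization by sampled or hybrid feedback (Clarke et al., 1997; Sontag, 1999; Prieur et al., 2007).

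These results assume that one reliable device makes the decisions. Safety-critical systems instead use several channels, each with its own sensor and computer, and merge their commands (Rushby, 1991). The channels can then disagree. For instance, at $x=-r$ two copies of the controller of Casau et al. (2019) may select opposite geodesics, and the average of their commands is zero.

One might expect that enough channels, a better voter or an agreement protocol would remove this difficulty. We show that under intermittent faults they cannot. The number of tolerable faults is a property of the plant and the target, and for (1) it is the connectivity of $M$.

The closest earlier results come from distributed computing. Exact agreement is impossible with one asynchronous crash (Fischer et al., 1985), or with transmission faults that move between senders (Santoro and Widmayer, 1989). Our fault model is of the latter kind. Solvability of finite decision tasks has a topological characterization (Herlihy and Shavit, 1999), in which $m$ faults correspond to $m$-dimensional skeleta (Herlihy et al., 2013). That idea is the model for Theorem 1 below.

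Recently, Albert and Rajsbaum (2026) showed that $m+1$ wait-free processes can agree on a simplex of a complex exactly when the complex is $(m-1)$-connected. Rybicki and Verbitsky (2026) characterized the graphs that admit resilient approximate agreement. These results involve no plant. In a feedback loop, the plant moves while the channels deliberate, supplies new measurements and can itself carry signals between them. Lamport (2012) discusses the related fact that a continuous device cannot make a discrete decision in bounded time. To the best of our knowledge, the plants that redundant controllers can stabilize under such faults have not been characterized before.

### 1.2 Contributions

*A necessary and sufficient condition:* Theorem 1 shows that semiglobal practical stabilizability under $m$ faults per period is equivalent to an open-loop property, controllability in $m$ parameters. The decay bound is preserved, and late and corrupted messages lead to the same condition. The case $m=0$ is a form of the classical equivalence between asymptotic controllability and stabilizability.

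*An obstruction that hybrid feedback does not overcome:* by Corollary 1, stabilizing a point under $m$ faults requires an $m$-connected state space. For a rigid body, one late channel per period suffices to produce a $180^\circ$ attitude error at any prescribed time, from some initial attitude.

*Synergistic controllers that attain the limit:* if $M$ is $m$-connected, Theorem 2 gives $m+1$ identical synergistic controllers that globally exponentially stabilize (1) under every convex combination of their commands. They do not communicate and may start in any modes. In dimension four, the construction uses a dynamic extension.

*Minimal geodesics:* on $\mathbb S^n$, convergence arbitrarily close to geodesic convergence survives $n-1$ faults. On a general closed manifold, one fault rules it out whenever the minimal geodesics from some point to $r$ form a disconnected set.

*Quadrotor tracking:* Theorem 3 shows that position tracking from all initial attitudes tolerates one late channel but not two, for references with bounded jerk and acceleration uniformly below gravity.

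The negative results are worst-case statements, and they allow faults in every period. They do not cover randomized channels, a fixed faulty set, guaranteed fault-free periods, or a voter with infallible discrete memory. Such a voter could itself run a hybrid controller.

Section 2 gives the model. Section 3 treats general plants, Section 4 treats (1), and Section 5 treats the quadrotor. Section 6 concludes, and the Appendix contains two auxiliary results.

## 2 Preliminaries

Manifolds are smooth, connected, without boundary and embedded as closed subsets of Euclidean spaces. The induced Riemannian distance is $d$, and $\nabla$ is the Riemannian gradient. A closed manifold is a compact one of positive dimension. A connected space is *$m$-connected* if its homotopy groups $\pi_1,\dots,\pi_m$ vanish. A *polyhedron* is the union of the simplices of a finite simplicial complex. A function $\beta(s,t)\ge0$ is of class $\mathcal{KL}$ if it is continuous, nondecreasing in $s$, zero at $s=0$, and nonincreasing in $t$ with limit zero. Hybrid systems are understood as in Goebel et al. (2012).

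The plant is

$$\dot x=f(x,u),\qquad x\in M,\quad u\in U, \tag{2}$$

where $U$ is a nonempty compact subset of a Euclidean space and $f$ is locally Lipschitz. We assume forward completeness in the following form: solutions from a compact set exist and remain in a compact set on each bounded time interval, uniformly over measurable inputs. The target $\mathcal A\subset M$ is nonempty and compact, and $|x|_{\mathcal A}:=d(x,\mathcal A)$.

**Definition 1.** An *architecture* consists of a period $h>0$, a message set $\mathcal M$, $N$ channels and a fusion unit. The symbol $\bot\notin\mathcal M$ denotes a missing message.

1. The *fusion unit* has $N$ slots and a state $w$ on a manifold, with a fixed initial value. Write $z:=(x,w)$. When the slots contain $c\in(\mathcal M\cup\{\bot\})^N$,
$$u=\kappa_c(t,z)\in U,\qquad \dot w=G_c(t,z).$$
For each fixed $c$, these maps are measurable in $t$, locally bounded, and locally Lipschitz in $z$ locally uniformly in $t$. The resulting equation for $z$ is forward complete. The dependence on $c$ is arbitrary. The unit is a *voter* if there is no state $w$ and $\kappa_c$ does not depend on $x$.
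2. In period $k$, which is the interval $[kh,(k+1)h)$, *channel* $i$ takes a reading of $z(kh)$ and sends a message $c_i(k)$ to slot $i$ and to all channels. This message is an arbitrary function of $k$, of the channel's readings up to period $k$, and of what it received before period $k$.

**Definition 2.** In an *execution with noise $\varepsilon$ and $m$ faults*, each reading is within $\varepsilon$ of $z(kh)$, and each period $k$ has a set $S_k$ of at most $m$ faulty channels. If $i\notin S_k$, then slot $i$ contains $c_i(k)$ throughout the period and every channel receives $c_i(k)$. For $i\in S_k$ we consider two types of fault.

- *Delay faults:* slot $i$ contains $\bot$ during an initial part of the period, possibly all of it, and then $c_i(k)$. Each channel receives either $c_i(k)$ or $\bot$.
- *Arbitrary faults:* slot $i$ contains any piecewise constant signal. Each channel receives any element of $\mathcal M\cup\{\bot\}$, possibly different for different receivers.

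Faults affect messages, not the memory of a channel.

Majority, median and priority voters are all covered. The fusion unit may also be a Lipschitz dynamic controller with exact knowledge of $x$. A message may be an entire signal, so a deterministic hybrid controller driven by held readings is a channel.

We study the estimate

$$|x(t)|_{\mathcal A}\le\beta(|x(0)|_{\mathcal A},t)+\rho. \tag{3}$$

**Definition 3.** Let $\beta\in\mathcal{KL}$.

1. The set $\mathcal A$ is *$\beta$-stabilizable under $m$ faults* of a given type if the following holds. For each compact $K\subset M$ and $\rho>0$, there are an architecture and $\varepsilon>0$ such that every execution from $K$ with noise $\varepsilon$ and $m$ faults satisfies (3) for all $t\ge0$.
2. The plant is *$\beta$-controllable in $m$ parameters* if the following holds. For each polyhedron $\Theta$ of dimension at most $m$, each continuous $\xi:\Theta\to M$ and all $\rho,T>0$, there is a continuous map $\theta\mapsto u_\theta\in L^1([0,T],U)$ such that each solution from $\xi(\theta)$ with input $u_\theta$ satisfies (3) on $[0,T]$.

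## 3 Stabilization with Redundant Controllers

The main result removes channels, noise and faults from the problem.

**Theorem 1.** *For the plant (2), $m\ge0$ and $\beta\in\mathcal{KL}$, the following are equivalent:*

*(a) $\mathcal A$ is $\beta$-stabilizable under $m$ delay faults;*

*(b) the plant is $\beta$-controllable in $m$ parameters;*

*(c) $\mathcal A$ is $\beta$-stabilizable under $m$ arbitrary faults by architectures with $3m+1$ channels and a voter.*

Delay faults are particular arbitrary faults, so (c) implies (a). The next two subsections prove the other implications.

### 3.1 Necessity

The channels may be arbitrarily discontinuous. Nevertheless, noise and faults can hide all their discontinuities along an $m$-parameter family. Noise is used to put the discontinuities of different channels in general position, so that at most $m$ of them meet. Each channel is then delayed near its own discontinuities.

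**Lemma 1.** *Consider any architecture, any $\varepsilon>0$, a polyhedron $\Theta$ of dimension at most $m$ and a continuous $\xi:\Theta\to M$. There are executions $z_\theta=(x_\theta,w_\theta)$ with noise $\varepsilon$, $m$ delay faults and $x_\theta(0)=\xi(\theta)$ such that $(\theta,t)\mapsto z_\theta(t)$ is continuous on $\Theta\times[0,\infty)$. For every $T$, their inputs depend continuously on $\theta$ in $L^1([0,T],U)$.*

**Proof.** Let $\Theta\subset\mathbb R^D$. A *wall* is a coordinate hyperplane $\{\theta_l=a\}$. Call a finite set of walls *generic* if, for each $j\ge0$, the intersection of any $j$ of them with the affine hull of any simplex of $\Theta$ is empty or has dimension at most $m-j$. In that case no point of $\Theta$ lies on $m+1$ walls. Genericity is preserved when we add a wall that contains none of these finitely many nonempty intersections. For each $l$, this excludes only finitely many values of $a$.

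At stage $k$ we will have a generic set of walls, each owned by exactly one channel. Walls are never removed or reassigned. Let $\Sigma_i^k$ be the union of the walls of channel $i$. The alternatives $\theta_l<a$ and $\theta_l\ge a$ for these walls partition $\mathbb R^D$ into convex sets, the *cells* of channel $i$. A convex set that misses $\Sigma_i^k$ lies in a single cell.

By compactness, there is $\eta_k>0$ such that each $\theta\in\Theta$ is at distance less than $2\eta_k$ from at most $m$ of the sets $\Sigma_i^k$. On $\mathbb R^D$ define

$$\alpha_i^k(\theta):=\min\Big\{1,\ \max\Big\{0,\ \frac{\operatorname{dist}(\theta,\Sigma_i^k)}{\eta_k}-1\Big\}\Big\}.$$

In execution $\theta$, the message of channel $i$ in period $k$ will reach its slot with delay $(1-\alpha_i^k(\theta))h$. The faulty set $S_k(\theta):=\{i:\alpha_i^k(\theta)<1\}$ has at most $m$ elements.

We choose walls, readings and receptions by induction on $k$ so that:

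- (I) on each stage-$k$ cell of channel $i$, intersected with $\Theta$, all data used to compute $c_i(k)$ are constant;
- (II) $z_\theta(t)$ is continuous on $\Theta\times[0,(k+1)h]$.

*Readings.* At the start of stage $k$, the map $\theta\mapsto z_\theta(kh)$ is continuous. Add walls until, for every channel $j$ and every cell $P$ of $j$ that meets $\Theta$, this map varies by at most $\varepsilon$ on $P\cap\Theta$. If $k\ge1$, require also that $\operatorname{diam}P<\eta_{k-1}/2$. Choose $\theta_P\in P\cap\Theta$. For all $\theta\in P\cap\Theta$, give channel $j$ the reading $z_{\theta_P}(kh)$.

*Receptions.* If $k\ge1$, we now fix what channel $j$ received in period $k-1$, which has not been used so far. For $\theta\in P\cap\Theta$, it receives $c_i(k-1)$ if $\alpha_i^{k-1}(\theta_P)\ge1/2$, and $\bot$ otherwise. Note that $\alpha_i^{k-1}$ varies by less than $1/2$ on $P$.

If it receives $\bot$, then $\alpha_i^{k-1}<1$ on $P$. Hence $i\in S_{k-1}(\theta)$ and the loss is allowed. Otherwise $\alpha_i^{k-1}>0$ on $P$, so $P$ misses $\Sigma_i^{k-1}$ and lies in one stage-$(k-1)$ cell of channel $i$. The received message is then constant on $P\cap\Theta$. The earlier data of channel $j$ are also constant there, because $P$ lies in one of its earlier cells. This proves (I).

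*Continuity.* Fix $\theta_0\in\Theta$. If $\theta_0\in\Sigma_i^k$, then $\alpha_i^k$ vanishes near $\theta_0$, and slot $i$ contains $\bot$ for the whole period. If $\theta_0\notin\Sigma_i^k$, then $c_i(k)$ is constant near $\theta_0$ by (I). Thus, for $\theta$ near $\theta_0$, the slot contents belong to one list of at most $2^N$ tuples. The contents for $\theta$ and $\theta_0$ agree outside a set of times of measure at most

$$h\sum_i|\alpha_i^k(\theta)-\alpha_i^k(\theta_0)|.$$

Gronwall's inequality gives (II). The same observation, together with the continuity of $\kappa_c$ in $z$, gives continuity of the inputs in $L^1$. ∎

Applying Lemma 1 to the architecture given by (a) for $K=\xi(\Theta)$ proves that **(a) implies (b)**. The lemma also gives an obstruction that involves no decay bound.

**Corollary 1.** *In the setting of Lemma 1, let $\psi:M\to Y$ be continuous and let $B\subset Y$. Suppose that $\psi\circ\xi$ is not homotopic to a map into $B$. Then, for every $T$, some execution from $\xi(\Theta)$ with noise $\varepsilon$ and $m$ delay faults has $\psi(x(T))\notin B$.*

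*Suppose also that $O\subset M$ is open and that all such executions keep $\psi(x)$ in $B$ from the moment they visit $O$. Then one of them never visits $O$.*

**Proof.** The maps $\theta\mapsto\psi(x_\theta(t))$ form a homotopy, which proves the first claim. Under the additional assumption, the compact sets $\{\theta:x_\theta([0,T])\cap O=\emptyset\}$ are nonempty and decrease with $T$. They therefore have a common point. ∎

Three cases are worth recording. Each holds for every architecture and every $\varepsilon>0$.

- If $M$ is not $m$-connected, take an essential map $\xi:\mathbb S^j\to M$ with $j\le m$, and a small ball $B$ about $r$. Then $\{r\}$ is not $\beta$-stabilizable under $m$ delay faults for any $\beta$.
- If $M=\mathbb S^n$ and $m=n$, take $\xi$ to be the identity. For every $T$, some execution has $x(T)=-r$.
- If $M=\mathrm{SO}(3)\times\mathbb R^q$ and $m=1$, take a noncontractible loop. The rotations at angle less than $\pi$ from a desired attitude form an open ball. Hence, for every $T$, some execution has attitude error $\pi$ at time $T$.

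### 3.2 Sufficiency

The channels will agree approximately on a parameter in an $m$-dimensional polyhedron, and then apply the corresponding open-loop inputs. The echo and averaging steps below are standard tools from Dolev (1982) and Dolev et al. (1986).

**Proof that (b) implies (c).** Fix $K$ and $\rho$, and let $N=3m+1$.

*Step 1: reduction to one cycle.* Choose $\rho_1>0$ with $\beta(2\rho_1,0)+\rho_1\le\rho$. Choose $R\ge2\rho_1$ with $K\subset K_R:=\{x:|x|_{\mathcal A}\le R\}$, and $T>0$ with $\beta(R,T)\le\rho_1$.

It suffices to guarantee (3) with $\rho_1$ on $[0,T]$ for all $x(0)\in K_R$. Indeed, if the protocol is restarted at every multiple of $T$, then $|x(jT)|_{\mathcal A}\le2\rho_1$ for all $j\ge1$. Consequently $|x(t)|_{\mathcal A}\le\rho$ for all $t\ge T$.

By Gronwall's inequality and uniform continuity of $\beta$ on compact sets, there is $a\in(0,1)$ with the following property.

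(G) Let $x,x'$ be solutions on $[0,T]$ with inputs $u,u'$, where $x(0)\in K_R$, $d(x(0),x'(0))\le a$ and $\|u-u'\|_{L^1}\le a$. If $x'$ satisfies (3) with $\rho_1/2$, then $x$ satisfies (3) with $\rho_1$.

*Step 2: the polyhedron.* Given $\varepsilon>0$, let $P\subset K_R$ be finite and $\varepsilon$-dense. Let $\Theta\subset\mathbb R^P$ consist of the probability vectors whose support has at most $m+1$ points and diameter at most $10\varepsilon$. This is a polyhedron of dimension at most $m$.

Let $\xi(\theta)$ be the point of $M$ nearest to $\sum_p\theta_p\,p$. For small $\varepsilon$, independently of $P$, the tubular neighborhood theorem shows that $\xi$ is well defined and continuous, and that

$$d(\xi(\theta),p)+5\varepsilon\le a\qquad\text{for all }p\in\operatorname{supp}\theta. \tag{4}$$

Fix such an $\varepsilon$ as the noise level. Let $u_\theta$ be given by (b) for $\xi$, $\rho_1/2$ and $T$, and fix a Borel representative of each $u_\theta$.

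*Step 3: selecting at most $m+1$ points.* In period $0$, each channel $q\le m+1$ sends a point of $P$ within $2\varepsilon$ of its reading. A channel *accepts* what it receives from $q$ if it is a point of $P$ within $4\varepsilon$ of its own reading. Every accepted point is within $5\varepsilon$ of $x(0)$. Some $q_*\le m+1$ is not in $S_0$, and all channels accept its point.

In period $1$, each channel sends the list of points it accepted, indexed by $q$. A channel *adopts* $p$ for $q$ if at least $2m+1$ of the lists it receives have $p$ in position $q$.

Fix $2m+1$ channels outside $S_1$. A point adopted for $q$ was accepted for $q$ by at least $m+1$ of them, which is a majority. Hence all channels that adopt a point for $q$ adopt the same point $p_q$. Moreover, all channels adopt $p_{q_*}$.

Let $v_j\in\mathbb R^P$ be the sum of the basis vectors $e_{p_q}$ over those $q$ for which channel $j$ adopted a point. All $v_j$ belong to the box

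$$E:=\{v\in[0,m+1]^P:\ \operatorname{supp}v\subset\{p_q\}_q,\ \ v_{p_{q_*}}\ge1\}.$$

*Step 4: approximate agreement.* In each of the next $J$ periods, channel $j$ sends $v_j$. A missing or malformed message is read as the zero vector. In each coordinate, the receiver deletes the $m$ largest and the $m$ smallest of the $N$ values. It replaces that coordinate of its own vector by the midpoint of the remaining range.

In every period, $2m+1$ true values reach all receivers. By Lemma A.1, the vectors stay in $E$ and the spread of each coordinate is at least halved. After $J$ periods, the vectors $\theta_j:=v_j/|v_j|_1$ belong to $\Theta$ and satisfy

$$|\theta_i-\theta_j|_1\le2(m+1)^2\,2^{-J}.$$

By uniform continuity, we can fix $J$, independently of the execution, so that

$$\sum_{i,j}\|u_{\theta_i}-u_{\theta_j}\|_{L^1}\le a/4. \tag{5}$$

Now choose $h$ so that $T/h$ is an integer greater than $J+2$ and $(J+2)h\operatorname{diam}U\le a/2$.

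*Step 5: voting.* During the first $J+2$ periods, the voter outputs a fixed $u_0\in U$. In each remaining period, channel $j$ sends the signal $u_{\theta_j}$. At time $t$ the voter evaluates the signals in its slots, using $u_0$ for a slot that contains no input signal. For each of these $N$ values, it computes the radius of the smallest ball about that value containing $2m+1$ of the values. It outputs the first value with least radius. This rule is measurable in $t$.

Let $D(t)$ be the diameter of $\{u_{\theta_j}(t)\}_j$. A nonfaulty slot has radius at most $D(t)$. The ball about the output therefore has radius at most $D(t)$, and it contains a nonfaulty value. Hence $|u(t)-u_{\theta_1}(t)|\le2D(t)$.

By (5) and the choice of $h$, we obtain $\|u-u_{\theta_1}\|_{L^1}\le a$. By (4), $d(x(0),\xi(\theta_1))\le a$. Property (G) completes the proof of Theorem 1. ∎

## 4 Synergistic Potential Functions for Redundant Controllers

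We now consider (1) on a closed $n$-dimensional manifold, with $\mathcal A=\{r\}$. For delay faults, the limit can be attained without communication between the channels.

Let $\mathcal Q$ be a finite set of modes. For $y\in\mathcal Q$, let $V^y=V(\cdot,y)$ be smooth, zero at $r$ and positive elsewhere. As in Casau et al. (2019), define

$$\nu(x):=\min_yV(x,y),\qquad \mu(x,y):=V(x,y)-\nu(x),\qquad \varrho(x):=\arg\min_yV(x,y).$$

The synergistic controller with gap $\delta>0$ applies $-\nabla V^y(x)$ while $\mu(x,y)\le\delta$. It resets $y$ to an element of $\varrho(x)$ when $\mu(x,y)\ge\delta$.

**Definition 4.** The family $V$ is *$m$-compatible* if all $V^y$ have the same positive definite Hessian at $r$, and

$$\Gamma_{ab}(x):=|\nabla V^b(x)|^2+m\langle\nabla V^a(x),\nabla V^b(x)\rangle>0$$

for all $x\ne r$ and all $a,b\in\varrho(x)$.

Consider $m+1$ copies of the controller, with modes $y_1,\dots,y_{m+1}$, whose commands are combined in any convex way. With perturbations of size $\epsilon\ge0$, the closed-loop system is

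$$\begin{aligned}
&\dot x\in\operatorname{co}\{-\nabla V^{y_i}(x)\}_i+\epsilon\mathbb B_x,\quad \dot y_i=0 &&\text{if }\mu(x,y_i)\le\delta+\epsilon\text{ for all }i,\\
&y_i^+\in\{y:\mu(x,y)\le\epsilon\} &&\text{if }\mu(x,y_i)\ge\delta-\epsilon,
\end{aligned} \tag{6}$$

where $\mathbb B_x$ is the unit ball of $T_xM$ and a jump changes only one mode. The nominal system has $\epsilon=0$.

**Proposition 1.** *If $V$ is $m$-compatible, there are $\delta,C,\lambda>0$ such that, for each $\epsilon\in[0,\delta/4]$, every maximal solution to (6) is defined for all $t\ge0$ and satisfies*

$$d(x(t,j),r)\le Ce^{-\lambda t}d(x(0,0),r)+C\epsilon. \tag{7}$$

**Proof.** Write $d:=d(x,r)$. The Hessians agree at $r$, so $\nabla V^a-\nabla V^b=O(d^2)$. Hence $\Gamma_{ab}\ge c\,d^2$ near $r$, for some $c>0$ and all $a,b$. Away from $r$ we use Definition 4 and compactness. After decreasing $c$, we obtain $\delta>0$ such that

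$$\Gamma_{ab}(x)\ge c\,d^2\qquad\text{whenever }\mu(x,a),\mu(x,b)\le2\delta.$$

Let $W:=\sum_iV(x,y_i)$. It lies between positive multiples of $d^2$, and $|\nabla W|\le c_1d$ for some $c_1$. On the flow set, for $m\ge1$ and every $l$,

$$\langle\nabla W,\nabla V^{y_l}\rangle=\frac1m\sum_{i\ne l}\Gamma_{y_iy_l}\ge c\,d^2. \tag{8}$$

For $m=0$, the left side equals $\Gamma_{y_1y_1}$ and the same bound holds. Thus, during flows,

$$\dot W\le-c\,d^2+c_1\epsilon d\le-\tfrac c2d^2+\tfrac{c_1^2}{2c}\epsilon^2.$$

Each jump decreases $W$ by at least $\delta-2\epsilon\ge\delta/2$. This gives (7), and shows that only finitely many jumps occur in bounded time. Maximal solutions are complete, because the state space is compact and every point outside the jump set is interior to the flow set. ∎

This controller is readily implemented as an architecture. Scale $V$ so that $|\nabla V^y|\le1$. In each period, channel $i$ applies the reset rule at its reading $\hat x_i$ and sends $-\nabla V^{y_i}(\hat x_i)$. The voter outputs the content of the first nonempty slot, which exists under $m$ delay faults.

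Throughout the period, $d(\hat x_i,x(t))\le\varepsilon+h$. Since $\mu$, $\Pi$ and $\nabla V^y$ are Lipschitz, every execution solves (6) with $\epsilon=O(\varepsilon+h)$. Therefore $\{r\}$ is $\beta$-stabilizable under $m$ delay faults with $\beta(s,t)=Ce^{-\lambda t}s$.

### 4.1 Construction on $\mathbb S^n$

For $y\in\mathbb S^n$, let $h_y(x):=1-y^\top x$. Casau et al. (2019) introduced the function

$$V(x,y)=\frac{h_r(x)}{h_r(x)+k\,h_y(x)},\qquad k>0, \tag{9}$$

with $y$ ranging over a cap $\{r^\top y\le\gamma\}$, where $\gamma\in(-1,1)$. Opposite points on the boundary of the cap cause the cancellation described in the Introduction. We keep only $n+1$ boundary points:

$$\mathcal Q:=\{\gamma r+\sqrt{1-\gamma^2}\,e_q:\ q=0,\dots,n\},$$

where the unit vectors $e_q\perp r$ form a regular simplex, so that $e_q^\top e_{q'}=-1/n$ for $q\ne q'$.

**Proposition 2.** *With this set $\mathcal Q$, the family (9) is $m$-compatible for every $m\le n-1$.*

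**Proof.** Every Hessian at $r$ equals $I/(k(1-\gamma))$. Let $x\ne r$ and $a,b\in\varrho(x)$. Both modes maximize $h_y(x)$; call the maximum $H$. It is at least the average over $\mathcal Q$, so

$$H\ge1-\gamma\,r^\top x\ge\tfrac12(1+\gamma)h_r>0. \tag{10}$$

For $y\in\{a,b\}$, the gradient $\nabla V^y$ is the same positive multiple of $g_y:=\Pi(x)(h_ry-Hr)$. Since $x^\top(h_ry-Hr)=h_r-H$, we have

$$\langle g_a,g_b\rangle=2h_rH(1-\gamma)-h_r^2(1-a^\top b).$$

In particular, $|g_b|^2=2h_rH(1-\gamma)>0$. For $a\ne b$, we have $1-a^\top b=(1-\gamma^2)(n+1)/n$, so (10) gives $\langle g_a,g_b\rangle\ge-|g_b|^2/n$. Hence $\Gamma_{ab}\ge(1-m/n)|\nabla V^b|^2>0$. ∎

### 4.2 Construction on closed manifolds

Set $\widehat M:=M$ and $\hat r:=r$ if $n\ne4$. If $n=4$, set $\widehat M:=M\times\mathbb S^4$ and $\hat r:=(r,r')$ for some $r'\in\mathbb S^4$.

**Theorem 2.** *For the system (1) on a closed manifold $M$ and $m\ge0$, the following are equivalent:*

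*(i) $\{r\}$ is $\beta$-stabilizable under $m$ delay faults for some $\beta\in\mathcal{KL}$;*

*(ii) $\{r\}$ is $\beta$-stabilizable under $m$ arbitrary faults with $\beta(s,t)=Ce^{-\lambda t}s$ for some $C,\lambda>0$;*

*(iii) $M$ is $m$-connected;*

*(iv) $\widehat M$ carries an $m$-compatible family relative to $\hat r$ with $m+2$ modes.*

**Proof.** Clearly (ii) implies (i), and (i) implies (iii) by Corollary 1. The implementation after Proposition 1, followed by Theorem 1, shows that (iv) implies (ii). When $n=4$, that implementation uses the factor $\mathbb S^4$ as the state of the fusion unit, with initial value $r'$.

Assume (iii). A closed $n$-manifold is not $n$-connected, so $m\le n-1$ and $\widehat M$ is $m$-connected. Lemma A.2 gives a Morse function $\varphi\ge0$ on $\widehat M$ that vanishes only at $\hat r$, and whose other critical points have index at least $m+1$.

At each such point $p$, take a Morse chart $\zeta=(\zeta',\zeta'')$, with $\zeta'\in\mathbb R^{m+1}$, in which

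$$\varphi=\varphi(p)-\tfrac12|\zeta'|^2+\tfrac12\sum_j\pm(\zeta_j'')^2.$$

We may assume that the chart is orthonormal at $p$. Indeed, we can compose $\varphi$ with a diffeomorphism that is supported near $p$, fixes $p$ and has any prescribed orientation-preserving derivative there.

Let $e_0,\dots,e_{m+1}$ be the unit vertices of a regular simplex in $\mathbb R^{m+1}$. Their sum is zero and their mutual inner products are $-1/(m+1)$. Take the charts disjoint and not containing $\hat r$. In each chart, take a compactly supported smooth function $\chi$ equal to one near $p$. For $s>0$, define

$$V^q:=\varphi-s\,\chi\,\langle e_q,\zeta'\rangle$$

in the charts, and $V^q:=\varphi$ elsewhere. For small $s$, these functions are positive away from $\hat r$ and agree near $\hat r$.

Near $p$, two minimizing modes $a,b$ have the same value $\vartheta=\langle e_a,\zeta'\rangle=\langle e_b,\zeta'\rangle$. This value is nonnegative because $\sum_qe_q=0$. Computed in the Euclidean metric of the chart, $\Gamma_{ab}$ equals

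$$(m+1)(|\zeta|^2+2s\vartheta)+s^2(1+m\langle e_a,e_b\rangle)\ \ge\ |\zeta|^2+\frac{s^2}{m+1}.$$

The actual metric changes this by $O(|\zeta|(|\zeta|^2+s^2))$, uniformly in $s$. Thus $\Gamma_{ab}>0$ on an open ball about $p$ whose radius does not depend on $s$.

On the remaining compact part of $\operatorname{supp}\chi$, the function $\Gamma_{ab}$ converges uniformly to $(m+1)|\nabla\varphi|^2>0$ as $s\to0$. Outside the supports it equals $(m+1)|\nabla\varphi|^2$, which vanishes only at $\hat r$. A small $s$ therefore gives (iv). ∎

No $m$-compatible family has fewer than $m+2$ modes. At a maximum of $\nu$, zero is a convex combination of the gradients of the minimizing modes. If there were at most $m+1$ such modes, the channels could hold all of them at once, contradicting (8).

By Theorem 2, the largest tolerable number of faults is $n-1$ on $\mathbb S^n$ and one on complex projective spaces. It is zero on tori and on $\mathrm{SO}(n)$ for $n\ge2$.

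### 4.3 Minimal Geodesics

Because Theorem 1 preserves $\beta$, it also determines the attainable performance. For (1), unit-speed motion along minimal geodesics corresponds to

$$\beta_0(s,t):=\max\{s-t,0\}.$$

**Proposition 3.** *On the round sphere $\mathbb S^n$, the set $\{r\}$ is $\beta_0$-stabilizable under $n-1$ arbitrary faults. On a closed manifold, $\beta_0$-stabilizability under one delay fault implies that, for every $x$, the minimal geodesics from $x$ to $r$ form a connected set in the uniform topology.*

**Proof.** A map $\xi$ from a polyhedron of dimension at most $n-1$ to $\mathbb S^n$ can be uniformly approximated by a continuous map $\xi'$ that misses $-r$. Let $u_\theta$ be the velocity of the unit-speed minimal geodesic from $\xi'(\theta)$ to $r$, extended by zero. It is continuous in $L^1$, and the solution from $\xi'(\theta)$ satisfies (3) with $\beta_0$ and $\rho=0$. Gronwall's inequality gives condition (b) of Theorem 1, which proves the first claim.

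For the second claim, let $T=d(x,r)>0$. Suppose that the compact set of unit-speed minimal geodesics from $x$ to $r$ splits into nonempty compact sets $\mathcal G_0,\mathcal G_1$ at uniform distance $3c>0$. Call a 1-Lipschitz curve on $[0,T]$ *$\rho$-good* if it satisfies (3) with $\beta_0$. A $0$-good curve follows a minimal geodesic at unit speed and rests once it reaches $r$.

By the Arzelà–Ascoli theorem, there is $s\in(0,\min\{c/2,T\})$ such that each $s$-good curve starting within $s$ of $x$ is at distance less than $c$ from $\mathcal G_0\cup\mathcal G_1$. Choose $\gamma_i\in\mathcal G_i$. The minimal geodesic from $\gamma_i(s)$ to $r$ is unique and stays within $s$ of $\gamma_i$. Hence, for small $\rho\le s$, every $\rho$-good curve from $\gamma_i(s)$ is at distance less than $c$ from $\mathcal G_i$.

Let $\xi$ run from $\gamma_0(s)$ back to $x$ along $\gamma_0$, and then to $\gamma_1(s)$ along $\gamma_1$. Condition (b) gives a continuous path of $\rho$-good curves. This path joins the disjoint open $c$-neighborhoods of $\mathcal G_0$ and $\mathcal G_1$ within their union, which is impossible. ∎

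## 5 Application to Trajectory Tracking for a Quadrotor

We use the model of Casau et al. (2019):

$$\dot p=v,\qquad \dot v=Rru+g,\qquad \dot R=RS(\omega). \tag{11}$$

Here $R\in\mathrm{SO}(3)$ is the attitude, $r\in\mathbb S^2$ is the thrust axis, $g$ is gravity and $S(\omega)b=\omega\times b$. The inputs satisfy $|u|\le\bar u$ and $|\omega|\le\bar\omega$, and the thrust $u$ may have either sign.

**Assumption 1.** The reference $p_d$ is of class $C^3$ and is known to all channels. It satisfies $|\ddot p_d|\le M_2<|g|$ and $|p_d^{(3)}|\le M_3$.

Write $\tilde p:=p-p_d$, $\tilde v:=v-\dot p_d$ and $\sigma:=|g|-M_2$.

**Theorem 3.** *Let Assumption 1 hold.*

1. *For sufficiently large $\bar u,\bar\omega$ and each compact set of initial errors $(\tilde p,\tilde v)$, two identical three-mode channels with a voter tolerate one delay fault. More precisely, there are $C',\lambda'>0$ such that, for small $\varepsilon+h$, every execution from that set, with any initial attitude and modes, satisfies*
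$$|(\tilde p,\tilde v)(t)|\le C'e^{-\lambda't}+C'(\varepsilon+h).$$
2. *For all $\bar u,\bar\omega>0$, no architecture tolerates two delay faults. For every $\varepsilon>0$ and $T\ge0$, some execution with $\tilde p(0)=\tilde v(0)=0$ satisfies*
$$|\tilde v(t)|\ge\frac{\sigma^2}{4\bar u\bar\omega}\qquad\text{for some }t\in\Big[T,\ T+\frac{\sigma}{\bar u\bar\omega}\Big].$$

**Proof.** *Part 1.* We use the cascade structure of Casau et al. (2019), with the family of Proposition 2 for $n=2$ and $m=1$. For $a\in(0,1]$, define

$$e_1:=a^2\tilde p,\qquad e_2:=a^2\tilde p+a\tilde v,\qquad F:=e_1-2e_2-g+\ddot p_d.$$

Let $e:=(e_1,e_2)$. If $|e|\le\sigma/6$, then $\sigma/2\le|F|\le2|g|$. In this region set $b:=F/|F|$ and $x:=R^\top b$. The nominal commands of channel $i$ are

$$u=r^\top R^\top F,\qquad \omega_i=x\times\big(R^\top\dot b+\nabla V^{y_i}(x)\big), \tag{12}$$

where $\dot b$ is computed from (11) with this $u$. In the same region, the commands are bounded independently of $a$. They are also Lipschitz in $(e,R)$, uniformly in $t$.

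We have $\dot x=x\times\omega+R^\top\dot b$ and $R^\top\dot b\perp x$. Hence any convex combination of the commands (12) gives (6) with $\epsilon=0$. Moreover,

$$\dot e_1=a(e_2-e_1),\qquad \dot e_2=-ae_2+a(Rru-F),$$

and $|Rru-F|\le2|g|\,d(x,r)$. Therefore, almost everywhere,

$$\frac{d}{dt}|e|\le-\frac a2|e|+2a|g|\,d(x,r). \tag{13}$$

With $C,\lambda$ from (7), choose $a$ so small that $|e(0)|+2\pi a|g|C/\lambda\le\sigma/12$ on the given compact set. By (7) and (13), $|e|$ never exceeds $\sigma/12$ and decays exponentially.

In the sampled implementation, each channel updates its mode at the start of the period. It sends (12) as a signal, computed from its held reading of $(e,R)$ and the known reference. The voter uses the first nonempty slot.

As long as $|e|\le\sigma/8$ and $\varepsilon+h$ is small, these commands differ from (12) by $O(\varepsilon+h)$. Thus (6) holds with $\epsilon=O(\varepsilon+h)$, and (13) acquires a term of the same order. For small $\varepsilon+h$, these estimates keep $|e|<\sigma/8$ for all time and give the stated bound.

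*Part 2.* Start with zero errors, and let the initial attitude range over the half-turns $R_q=2qq^\top-I$, where $\pm q\in\Theta=\mathbb{RP}^2$. The map $\pm q\mapsto R_qr$ takes the value $r$ only at $\pm r$, and its derivative there is invertible. Its degree modulo two is therefore one, so every map homotopic to it is onto $\mathbb S^2$.

By Corollary 1, some execution has $R(T)r\perp g$. For $t\ge T$, the component of $R(t)r$ along $g$ has magnitude at most $\bar\omega(t-T)$. Hence

$$\frac{d}{dt}\frac{g^\top\tilde v}{|g|}\ge\sigma-\bar u\bar\omega(t-T).$$

Over the stated interval, this component of $\tilde v$ increases by at least $\sigma^2/(2\bar u\bar\omega)$. The bound therefore holds at one of the endpoints. ∎

Part 1 leaves the rotation about the thrust axis free, and this is essential. If the full attitude must converge from all initial attitudes, the third case after Corollary 1 shows that not even one delay fault can be tolerated.

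## 6 Conclusions

For deterministic redundant controllers whose fusion unit has no discrete memory, semiglobal practical stabilization under $m$ intermittent faults is equivalent to controllability in $m$ parameters. On closed manifolds with full actuation, this is $m$-connectedness, and synergistic feedback attains the limit for delay faults. The topological obstructions that a single hybrid controller overcomes thus return when the number of faults reaches the degree of the first nonzero homotopy group. Adding channels does not move this threshold.

## A Auxiliary results

**Lemma A.1.** *Let a list of $3m+1$ real numbers contain $s_1\le\dots\le s_{2m+1}$. After the $m$ largest and the $m$ smallest entries are deleted, the midpoint of the remaining range lies in*

$$\Big[\frac{s_1+s_{m+1}}2,\ \frac{s_{m+1}+s_{2m+1}}2\Big].$$

**Proof.** At most $m$ entries are below $s_1$, and at least $m+1$ entries are at most $s_{m+1}$. The least remaining entry therefore lies in $[s_1,s_{m+1}]$. By symmetry, the greatest lies in $[s_{m+1},s_{2m+1}]$. ∎

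**Lemma A.2.** *Let $X$ be a closed $m$-connected manifold with $\dim X\ne4$, and let $r\in X$. There is a Morse function $\varphi\ge0$ on $X$ that vanishes only at $r$ and whose other critical points have index at least $m+1$.*

**Proof.** Diffeomorphisms act transitively on $X$. It therefore suffices to find a Morse function with one critical point of index zero and none of index $1,\dots,m$. For $m=0$, this follows by cancelling the extra minima (Milnor, 1965).

Let $m\ge1$. If $\dim X\le3$, then $X$ is diffeomorphic to a sphere, by the classification of surfaces and Perelman's theorem (Morgan and Tian, 2007). A height function then suffices.

If $\dim X\ge5$, we use the theorem of Smale (1962), proved in dimension five by Barden (1965). It states that a closed simply connected manifold of such dimension has a Morse function with exactly $b_j+\tau_j+\tau_{j-1}$ critical points of index $j$. Here $b_j$ is the rank of $H_j(X;\mathbb Z)$, and $\tau_j$ is the least number of generators of its torsion subgroup. By the Hurewicz theorem, this count is one for $j=0$ and zero for $1\le j\le m$. ∎
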